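# Near-Optimal Regret at Near-Minimal Contamination for Network Experiments with Obliviously Drifting Linear Responses

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a decision maker (DM) who treats one node of a network in each of $T$ periods. A treatment spills over to neighboring units and spoils them for other analysts. Following Erturk and Turkel [1], the DM pays for a unit once, when it is first exposed. They asked how learning should be balanced against this contamination, and proposed a greedy rule for a fixed response function. On a shared platform the response need not stay fixed, since other analysts keep deploying treatments of their own.

We show that, in the worst case and up to logarithmic factors, the DM does not have to choose between the two goals. Suppose that there are $N$ nodes, that responses are bounded and linear in $k$ covariates, and that the coefficients follow an arbitrary path fixed in advance. The DM observes one number per period. Our policy has expected cumulative regret $\tilde O(\sqrt{kT})$ and treats only $\tilde O(k)$ distinct nodes, where $\tilde O$ hides powers of $\log(NT)$. On some networks, regret of order $\sqrt{kT}$ is unavoidable with any budget, and order $k$ nodes are needed to avoid linear regret. The result applies to every linear bandit with $N$ actions and an oblivious adversary.

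Earlier work covers parts of this statement. Without a budget, regret $O(\sqrt{kT\log N})$ is attainable [2]. With a fixed response, few distinct actions suffice because the DM can switch rarely [3, 4]. That route is closed under drift, where near-optimal bandit regret requires nearly $T$ switches [5, 6]. The closest result is [7], which obtains regret $\tilde O(\sqrt T)$ with polylogarithmically many distinct experts when the rewards of *all* experts are observed. Our DM also pays for the nodes she learns from, and a fixed set of measurement nodes gives only the usual $T^{2/3}$ guarantee. The main step is to maintain a changing experimental design whose total support is $\tilde O(k)$, even though the changes are driven by the design's own measurements.

## 2 Model

The DM knows an undirected graph on $N$ units and their characteristics $x_i\in\mathbb R^k$. These are arbitrary, so any amount of homophily is allowed. Each neighborhood $nhbd(i)$ contains $i$ and has size $d_i\le\Delta$. Treating node $j$ gives exposure $1/d_i$ to every $i\in nhbd(j)$, and changes its outcome by $\Gamma_t^\top x_i/d_i$. The value of treating $j$ in period $t$ is therefore

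$$r_t(j)=\Gamma_t^\top z_j,\qquad z_j=\sum_{i\in nhbd(j)}x_i/d_i .$$

We make two assumptions.

**(A1)** The unknown sequence $\Gamma_1,\dots,\Gamma_T$ is arbitrary but oblivious, meaning that it is fixed before experimentation begins.

**(A2)** After treating $j$, the DM sees a number $Y_t(j)\in[-1,1]$ with mean $r_t(j)$, such as the total baseline-adjusted outcome of the exposed units. The vectors $Y_t$ are independent of each other and of the DM's coins.

Let $J_t$ be the node treated in period $t$. Contamination and regret are

$$C=\Big|\bigcup_{t\le T}nhbd(J_t)\Big|,\qquad R_T=\max_j\sum_{t\le T}r_t(j)-\mathbb E\sum_{t\le T}r_t(J_t).$$

The exposure and cost are those of [1]. Unlike that paper, we allow drift, draw fresh noise in each period, and measure regret over the whole experiment.

## 3 Regret Analysis

**Theorem 1.** *Assume (A1) and (A2), and let $N,T\ge2$. There is a randomized policy, using $\mathrm{poly}(N,k,T)$ arithmetic operations, that treats at most $B=O(k\log^7(NT))$ distinct nodes on every run and satisfies*

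$$C\le \Delta B,\qquad R_T=O\big(\sqrt{kT}\,\log^6(NT)\big).$$

*The implied constants are absolute.*

Both bounds are optimal in the worst case, apart from the logarithms.

**Proposition 2.** *Let $T\ge k\ge2$ and $\Delta\ge1$. There are a network and characteristics for which, under (A1) and (A2), every policy has worst-case regret at least $\sqrt{kT}/20$. Every policy that guarantees $C\le k\Delta/2$ has worst-case regret at least $T/2$ there.*

*Proof.* Take $k$ disjoint cliques of size $\Delta$, and give the units of clique $i$ the $i$th standard basis vector. This is the $k$-armed adversarial bandit, so the first claim is [8, Theorem 5.1]. For the second, take noiseless feedback and let $\Gamma_t=\Gamma$ be a uniformly random standard basis vector. Until it finds the rewarding clique, the policy behaves as it would with $\Gamma=0$, where it visits at most $k/2$ cliques. It therefore earns nothing with probability at least $1/2$. ∎

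The proof of Theorem 1 uses only the vectors $z_j$. Thus a DM with budget $\bar C$ can compete with all nodes satisfying $d_j\le\bar C/B$. She can also replace the nodes by any menu of multi-node allocations obeying (A2), with $N$ the size of the menu and $\Delta$ the largest number of units that an allocation exposes. If $\Gamma_t$ is constant, deploying the allocation from a uniformly random period then loses $R_T/T$ in expectation against the best on the menu. We have not optimized the logarithms, and we make no claim for coefficients that react to the DM.

We now fix conventions for the proof. By passing to their span, assume that the $z_j$ span $\mathbb R^k$. Put $\ell=\lceil20\log(NT)\rceil$. We may assume that $T$ exceeds a large absolute constant, since otherwise any single node meets the bound. "With high probability" (w.h.p.) means with failure probability at most $(NT)^{10}e^{-\ell}\le(NT)^{-10}$. We use four standard facts.

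**(F1)** If $Z$ is a sum of independent indicators with mean $\mu$, each of $Z\le2\mu+\ell$ and $Z\ge\mu/2-\ell$ fails with probability at most $e^{-\ell}$.

**(F2)** A martingale starting at zero, with increments bounded in absolute value by $b$ and total conditional variance at most $v$, stays within $\sqrt{2v\ell}+b\ell$ of zero except with probability $2e^{-\ell}$ [9].

**(F3)** If independent $k\times k$ matrices satisfy $0\preceq X_j\preceq\rho I$ and $\sum_j\mathbb EX_j=I$, then $\sum_jX_j\succeq I/2$ except with probability $ke^{-1/(8\rho)}$ [10].

**(F4)** Consider $M$ arms with oblivious rewards in $[-1,1]$ over at most $T$ periods. With one tuning, the bandit algorithm Exp3.S has expected regret at most $c_0S\sqrt{MT\log(MT)}$ against every arm sequence with $S$ constant pieces, for all $S$. Here $c_0$ is absolute [8, Theorem 8.1].

### 3.1 Proposed Algorithm

The policy keeps a *design*, which it uses to measure how far each node has fallen behind. It also keeps two *shortlists*, on which it runs Exp3.S. A node that is far behind needs only a coarse measurement. The policy restarts when a shortlisted node rebounds or too many nodes approach the lead. In either case it will have earned enough to pay for a new phase at half the precision.

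The design comes from the following lemma. Inequalities between vectors are coordinatewise.

**Lemma 3.** *Let $y_0,\dots,y_T\in(0,\infty)^N$ be fixed and unknown. Vectors $s_0\le s_1\le\cdots$ in $[1,T]^N$ are presented one at a time, and each may depend on all coins tossed so far. Put $u_{jt}=z_j/s_t(j)$. Algorithm 2 below returns nested sets $P_0\subseteq P_1\subseteq\cdots$ such that, w.h.p., the following holds for every $t$. If $y_{t'}/2\le s_{t'}\le2y_{t'}$ for all $t'\le t$, then*

$$|P_t|\le m\quad\text{and}\quad\max_j\,u_{jt}^\top\Big(\sum_{i\in P_t}u_{it}u_{it}^\top\Big)^{-1}u_{jt}\le400,\tag{1}$$

*where $m$ is an absolute constant times $k\ell^6$.*

Each phase has a rate $\eta$. Within a phase we count time from zero, with time $t$ marking the end of its $t$th period. Define

$$\Theta_t(j)=\sum_{t'=1}^t r_{t'}(j),\qquad \Lambda_t=\log\sum_je^{\eta\Theta_t(j)},\qquad g_t(j)=\Lambda_t-\eta\Theta_t(j).$$

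The *gaps* $g_t(j)$ are nonnegative, satisfy $\sum_je^{-g_t(j)}=1$, and change by at most $2\eta$ per period. We also define a rescaled gap, a rebound, and a rebound score:

$$y_t(j)=1+\frac{g_t(j)}{\ell^2},\qquad \omega_t(j)=\log\frac{\max_{t'\le t}y_{t'}(j)}{y_t(j)},\qquad h_t(j)=\log N-\ell\,\omega_t(j).$$

By (A1), these quantities are deterministic once we condition on the history before the phase. Hats denote the same quantities computed from the estimates $\hat r$ in Algorithm 1. The input to the design is $s_t(j)=\max_{t'\le t}\hat y_{t'}(j)$.

Let $c_1$ be a large absolute integer, fixed in Lemma 5, and let $c>0$ be a sufficiently small absolute constant, chosen last. Set

$$\lambda=\log(2\ell),\quad M=2c_1\ell^2,\quad\gamma=\frac1{1000\ell^2},\quad v=\frac{400m}\gamma,\quad\eta_0=\frac c{\sqrt{vT\ell}}.$$

Since $v=O(k\ell^8)$, we may assume $T\ge v\ell$. Otherwise a single node again meets the bound.

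**Algorithm 1: Sequential experimentation with few treated nodes**

Set $\eta=\eta_0$. Start one copy of Exp3.S with $M$ slots, which runs across all phases. To begin a phase, abort if $\eta<1/T$. Otherwise draw independent standard exponential variables $\xi_j$, empty the lists $L_1,L_2$, and start a fresh copy of Algorithm 2. Then, at times $t=0,1,\dots$:

1. Add $j$ to $L_1$ if $\hat g_t(j)\le\xi_j+\lambda+5$. Add $j$ to $L_2$ if $\hat h_t(j)\le\xi_j$. Halt if the horizon has been reached.
2. Declare the phase *completed* if $|L_1|>c_1\ell^2$, or if some $j\in L_2$ has $\hat h_t(j)$ at least 2 below its value on first entering $L_2$. In that case, halve $\eta$ and begin a new phase.
3. Abort if $\max_js_t(j)>4+\eta T$ or $|L_2|>c_1\ell^2$. Otherwise obtain $P_t$ from Algorithm 2, and abort if (1) fails.
4. Give each newly listed node a slot for the rest of the phase. Unused slots hold node 1.
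5. In the next period, *explore* each $j\in P_t$ with probability $q_t(j)=\gamma/(m\,s_t(j)^2)$. With the remaining probability, treat the node in the slot chosen by Exp3.S, and pass the outcome to Exp3.S only.
6. If node $J$ was explored with outcome $Y$, set $\hat r_{t+1}(j)=z_j^\top\Sigma_t^{-1}z_JY$ for every $j$, where $\Sigma_t=\sum_{i\in P_t}q_t(i)z_iz_i^\top$. Otherwise set $\hat r_{t+1}=0$.

After an abort, the DM treats node 1 in all remaining periods.

### 3.2 Maintaining the Design

We build fractional weights by multiplicative updates, as in online set cover [11], and round them by leverage-score sampling [12]. A direct sampling argument does not apply, because later weights may depend on earlier coins. We therefore group the updates into dyadic batches [13]. Each batch gets fresh coins and is normalized only by weights that existed before those coins were tossed. Merge-and-reduce methods resist adaptive inputs for a related reason [14].

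Fix a set $P^\circ$ of $k$ nodes such that every $z_j$ is a combination of their vectors with coefficients in $[-2,2]$. Such a barycentric spanner can be found in polynomial time [15], and we use it as our coordinate basis. Let $w^{(0)}$ equal 1 on $P^\circ$ and $1/N$ elsewhere. Write $w^{(n)}$ for the weights after $n$ updates, and put

$$Q_{nt}=\sum_jw^{(n)}_ju_{jt}u_{jt}^\top,\qquad\sigma_{nt}(j)=u_{jt}^\top Q_{nt}^{-1}u_{jt}.$$

For $n\ge1$, let $\langle n\rangle$ be the largest power of two dividing $n$. *Batch* $n$ is $b^{(n)}=w^{(n)}-w^{(n-\langle n\rangle)}$. It is *active* while the update count lies in $[n,n+\langle n\rangle)$. Batch 0 is $b^{(0)}=w^{(0)}$ and is always active. By binary expansion of the count, the active batches sum to the current weights.

**Algorithm 2: Design under shrinking vectors**

Start with the set $P^\circ$, the count $n=0$, and independent uniform variables $U_{0j}\in[0,1]$. On receiving $s_t$:

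1. While $\max_j\sigma_{nt}(j)>2$, do the following. Choose a maximizer $j^*$ and put $\phi_j=u_{jt}^\top Q_{nt}^{-1}u_{j^*t}/\sigma_{nt}(j^*)$. Multiply each weight $w_j<1$ by $1+\phi_j^2$. Increase $n$ by one and draw fresh uniform variables $U_{nj}$.
2. For each active batch $n'$, add every $j$ with $U_{n'j}\le128\ell^2b^{(n')}_j(1+\sigma_{n't}(j))$. Return the accumulated set as $P_t$.

*Proof of Lemma 3.* The weights never exceed 2, so

$$T^{-2}I\preceq Q_{nt}\preceq8kN\,I.\tag{2}$$

*Step 1: there are at most $K=O(k\ell^2)$ updates.* Fix any realized input sequence. We construct a comparison set $P^*$, using the greedy rule of [16] backward in time. Start from $P^\circ$ at the last time. At each time $t$, add nodes one by one while some node has leverage above 1 with respect to $\sum_{i\in P^*}u_{it}u_{it}^\top$.

Going backward cannot decrease this matrix, and each addition more than doubles its determinant. The determinant stays between $T^{-2k}$ and $(4kN)^k$, so $|P^*|=O(k\ell)$. For the final set, all leverages are at most 1 at all times. Equivalently,

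$$\sum_{i\in P^*}(\theta^\top u_{it})^2\ge(\theta^\top u_{jt})^2\quad\text{for all }\theta,j,t.$$

In an update we have $|\phi_j|\le1$, $\phi_{j^*}=1$, and $\sum_jw_j\phi_j^2=1/\sigma_{nt}(j^*)<1/2$. The update therefore adds less than $1/2$ to the total weight. Also $\sum_{i\in P^*}\phi_i^2\ge1$, and nodes of weight at least 1 contribute less than $1/2$ to this sum. Hence $\sum_{i\in P^*}\log w_i$ rises by at least $(\log2)/2$. Its total rise is at most $|P^*|\log(2N)$, which proves the bound on $K$. In particular, at most $\log_2K+2\le\ell/2$ batches are active at once.

*Step 2: the leverage bound.* Let bars denote quantities computed from $\bar u_{jt}=z_j/y_t(j)$ in place of $u_{jt}$. When $y_t/2\le s_t\le2y_t$, corresponding matrices agree within a factor 4, and leverages within a factor 16.

Condition on everything before the coins of batch $n$ are drawn. For each fixed $t$, the numbers

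$$\pi_j=\min\{1,\,8\ell^2b^{(n)}_j(1+\bar\sigma_{nt}(j))\}$$

are then deterministic. Omitting terms with $b^{(n)}_j=0$, define

$$\bar B_{nt}=\sum_jb^{(n)}_j\bar u_{jt}\bar u_{jt}^\top,\qquad \bar S_{nt}=\sum_{j:\,U_{nj}\le\pi_j}\frac{b^{(n)}_j}{\pi_j}\bar u_{jt}\bar u_{jt}^\top.$$

Apply (F3) to $\bar S_{nt}+\bar Q_{nt}/\ell$, normalized by its mean $\bar B_{nt}+\bar Q_{nt}/\ell$. Each term with $\pi_j<1$ has normalized norm at most $1/(8\ell)$. The other terms are deterministic and can be split into pieces that small. Thus w.h.p., for all $n$ and $t$,

$$\bar S_{nt}\succeq\tfrac12\bar B_{nt}-\tfrac1{2\ell}\bar Q_{nt}.$$

Let $n(t)$ be the count after processing $s_t$, and put $W_t=Q_{n(t),t}$. Over the active batches, the matrices $\bar B_{nt}$ sum to $\bar W_t$, and each $\bar Q_{nt}\preceq\bar W_t$. The matrices $\bar S_{nt}$ therefore sum to at least $\bar W_t/4$.

Every node appearing in that sum lies in $P_t$, because $\bar\sigma\le16\sigma$. Its total coefficient is at most the sum of $b^{(n)}_j+1/(8\ell^2)$ over active batches, which is at most 3. Consequently,

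$$\sum_{i\in P_t}u_{it}u_{it}^\top\succeq \bar W_t/48\succeq W_t/192.$$

All leverages with respect to $W_t$ are at most 2, so the second part of (1) follows.

*Step 3: the size bound.* Consider the run up to any time at which the hypothesis of the lemma holds. Suppose that batch $n$ is used at times $\tau,\dots,\tau'$, where $\tau$ is necessarily its creation time. Put

$$A_n=\sum_jb^{(n)}_j\Big(1+\max_{\tau\le t\le\tau'}\sigma_{nt}(j)\Big).$$

Replacing $\sigma$ by $16\bar\sigma$ gives larger sampling thresholds that, for each possible $\tau'$, do not depend on the batch's coins. By (F1) and a union bound over $n$ and $\tau'$, w.h.p. each batch adds $O(\ell^2A_n+\ell)$ nodes. It remains to prove $\sum_nA_n=O(k\ell^4)$.

Write $f(n,t)=\log\det Q_{nt}$ and $F(t)=\log\det W_t$. For $n\le n(t)$,

$$0\le F(t)-f(n,t)\le O(\ell)\,(n(t)-n).\tag{3}$$

Indeed, $\operatorname{tr}(I-W_t^{-1}Q_{nt})\le n(t)-n$, since each update adds weight at most $1/2$ and leverages with respect to $W_t$ are at most 2. By (2), each eigenvalue $x\in(0,1]$ of $W_t^{-1}Q_{nt}$ satisfies $-\log x\le(1-x)(1-\log x)\le O(\ell)(1-x)$. Summing over eigenvalues gives (3).

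Because the vectors shrink over time, the positive part of $\sigma_{n,t+1}(j)-\sigma_{nt}(j)$ is at most $u_{j,t+1}^\top(Q_{n,t+1}^{-1}-Q_{nt}^{-1})u_{j,t+1}$. Multiply by $b^{(n)}_j\le w^{(n)}_j$ and sum over $j$. The result is at most

$$\operatorname{tr}(I-Q_{nt}^{-1}Q_{n,t+1})\le f(n,t)-f(n,t+1).$$

For $n\ge1$, the initial value satisfies

$$\sum_jb^{(n)}_j\sigma_{n\tau}(j)=\operatorname{tr}(I-Q_{n\tau}^{-1}Q_{n-\langle n\rangle,\tau})\le f(n,\tau)-f(n-\langle n\rangle,\tau).$$

The batch has total weight at most $\langle n\rangle$, and $n(t)-n<\langle n\rangle$ while it is active. The last two displays and (3) now give

$$A_n\le O(\ell\langle n\rangle)+F(\tau)-F(\tau').$$

For batch 0 the initial value is $k$, and (2) gives $A_0=O(k\ell)$.

Since $F(t-1)\ge f(n(t-1),t)$, inequality (3) bounds the total upward variation of $F$ by $O(\ell K)$. Its range has length $O(k\ell)$, so its total downward variation is $O(k\ell^3)$. Batches with the same value of $\langle n\rangle$ are used on disjoint time intervals, and their values $\langle n\rangle$ sum to at most $K$. Together they contribute $O(k\ell^3)$ to $\sum_nA_n$. There are at most $\ell$ such values, which completes the proof. ∎

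### 3.3 Estimation and the Cost of Exploring

Fix a phase and condition on the preceding history. Let $t^*$ be the time at which the phase ends, for whatever reason, and let $\mathcal X$ be its set of exploration periods. Define the *gain* from treating $j$ in period $t$ as

$$\delta_t(j)=g_{t-1}(j)-g_t(j)=\eta r_t(j)-(\Lambda_t-\Lambda_{t-1}).$$

**Lemma 4.** *W.h.p., the following hold for all nodes $j$, all $t\le t^*$, and all $0\le a<b\le t^*$.*

*(a) $|\hat g_t(j)-g_t(j)|\le0.01\,y_t(j)$ and $|\hat h_t(j)-h_t(j)|\le0.01$.*

*(b) $\omega_t(j)\le0.1$ and $y_t(j)/2\le s_t(j)\le2y_t(j)\le4+\eta T$.*

*(c) $\sum_{t\in\mathcal X}\delta_t(J_t)\ge-1$ and $\sum_{t\in\mathcal X\cap(a,b]}\delta_t(j)\le0.01\,y_b(j)$.*

*Proof.* For $t<t^*$, the checks in Algorithm 1 ensure $z_j^\top\Sigma_t^{-1}z_j\le v\,s_t(j)^2$. So $\hat r_{t+1}(j)$ is conditionally unbiased, has second moment at most $v\,s_t(j)^2$, and has absolute value at most $v\,s_t(j)(4+\eta T)$.

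For each $j$ and each power of two $S\le2T$, apply (F2) to the errors from periods $t\le t^*$ with $s_{t-1}(j)\le S$. Since $s_t$ is nondecreasing, $\eta\le\eta_0$, and $v\ell\le T$, we obtain w.h.p.

$$\eta|\hat\Theta_t(j)-\Theta_t(j)|\le2s_{t-1}(j)\Big(\eta\sqrt{2vT\ell}+2\eta v\ell(4+\eta T)\Big)\le24c\,s_{t-1}(j)\le\frac{s_{t-1}(j)}{600}.\tag{4}$$

We prove (a) and (b) by induction, time zero being immediate. As long as the first inequality in (a) has held, we have $|\log(\hat y/y)|\le0.02/\ell^2$, and the second inequality follows. The score $h$ moves by at most 0.01 per period, so over those times $\hat h$ moves by at most 0.03.

Suppose the claims hold before time $t\le t^*$. Every node that has entered $L_2$ did so with $\hat h\ge-0.03$, and every other node has $\hat h>0$. The phase continued at time $t-1$, so $\hat h_{t-1}\ge-2.03$. Hence $\omega_t\le(\log N+3)/\ell\le0.1$, and $s_{t-1}\le2y_t$.

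The error in (4) is therefore at most $\epsilon y_t(j)$, where $\epsilon=1/300$. The probability vector $\mu_j=e^{-g_t(j)}$ satisfies

$$e^{-\epsilon}\sum_j\mu_j^{1+\epsilon/\ell^2}\le e^{\hat\Lambda_t-\Lambda_t}\le e^\epsilon\sum_j\mu_j^{1-\epsilon/\ell^2}.$$

Both sums lie between $N^{-\epsilon/\ell^2}$ and $N^{\epsilon/\ell^2}$, so $|\hat\Lambda_t-\Lambda_t|\le2\epsilon$. This proves (a). The rest of (b) follows from $\omega_t\le0.1$ and $g_t\le\log N+2\eta T$.

For (c), fact (F2) shows that w.h.p. each sum is within 0.004 of the sum of its conditional means, when $c$ is small. Consider a node $j$ in the design. From its entry onward, $q_t(j)$ is nonincreasing, and $0\le g_t(j)\le2\ell^2s_{t-1}(j)$. Suppressing $j$ and summing by parts over these periods gives

$$\sum_tq_{t-1}(g_t-g_{t-1})\le\frac{2\gamma\ell^2}m\Big(1+\sum_t(s_{t-1}^{-2}-s_t^{-2})s_{t-1}\Big)\le\frac{6\gamma\ell^2}m,$$

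because each term of the last sum is at most $2(s_{t-1}^{-1}-s_t^{-1})$. Adding over at most $m$ nodes proves the first claim.

The total exploration probability $\gamma_t=\sum_{j\in P_t}q_t(j)$ is at most $\gamma$ and has total variation at most $2\gamma$. Summation by parts now gives

$$\sum_{a<t\le b}\gamma_{t-1}\delta_t(j)\le3\gamma\max_{t\le b}g_t(j)\le6\gamma\ell^2y_b(j)=0.006\,y_b(j).$$

This proves the second claim. ∎

### 3.4 The Shortlists

A *piece* $(j,a,b)$, with $0\le a<b\le t^*$, prescribes node $j$ in periods $a+1,\dots,b$. We require $j$ to be on a list by time $a$. The *worth* of the piece is

$$g_a(j)-g_b(j)-0.02\,y_b(j).$$

The deduction will pay for exploration and for Exp3.S. A *schedule* for a time interval is a sequence of pieces that tile it, and its worth is the sum of theirs.

The next lemma is a form of the few-experts phenomenon in [7], adapted to approximate gaps and rebounds. The use of random thresholds to catch a rising candidate goes back to [17].

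**Lemma 5.** *For a suitable absolute constant $c_1$, the following hold w.h.p. The interval $[0,t^*]$ has a schedule of worth at least $-2$. If the phase is completed, it has one of worth at least $\ell$. Finally, $|L_2|\le c_1\ell^2$ whenever step 3 of Algorithm 1 is reached.*

*Proof.* We work on the event of Lemma 4. For a deterministic vector $\theta$, let $Z(\theta)$ count the nodes with $\xi_j\ge\theta_j$. Its mean is $\sum_j\min\{1,e^{-\theta_j}\}$. Lowering every coordinate by 6 multiplies the mean by at most $e^6$. So by (F1), except with probability $2e^{-\ell}$,

$$Z(\theta-6)=O(Z(\theta)+\ell).\tag{5}$$

Call $j$ *leading* at time $t$ if $g_t(j)\le\xi_j+\lambda$, and *close* if $g_t(j)\le\xi_j+\lambda+4$. W.h.p., all $\xi_j\le\ell$ and the following three statements hold.

(i) At each time, $O(\ell)$ nodes are close. This follows from (F1) and $\sum_je^{-g_t(j)}=1$.

(ii) On every time interval, if $O(\ell)$ nodes are ever leading, then $O(\ell)$ nodes ever satisfy $g_t(j)\le\xi_j+\lambda+6$. This is (5) with $\theta_j=\min_tg_t(j)-\lambda$, the minimum being over the interval.

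(iii) For all $a<t$, some node leading at $t$ has $g_t(j)\le g_a(j)+1$. Indeed, the nodes violating this inequality have $\sum e^{-g_t(j)}\le1/e$, so the others have mass at least $1/2$. Each of them leads independently with probability $\min\{1,2\ell e^{-g_t(j)}\}$, so the failure probability is at most $e^{-\ell}$.

A close node has $y_t(j)\le2$, so by Lemma 4(a) it is on $L_1$. Conversely, a node entering $L_1$ at time $t$ has $g_t(j)\le\xi_j+\lambda+6$.

We construct a schedule for $[0,t]$, for any $t\le t^*$. Suppose it has been built up to time $a<t$. Let $b$ be the first time in $(a,t]$ at which some node $j'$ is leading that was not close at $a$.

If there is no such time, take the node $j$ supplied by (iii) for $a$ and $t$. It was close at $a$, so $(j,a,t)$ is a piece. Its worth is at least $-1.04$, and it finishes the schedule.

Otherwise, let $a'$ be the first time after $a$ at which $j'$ is close. Then $g_{a'}(j')\ge\xi_{j'}+\lambda+4-2\eta$, so $a'<b$. Take the node $j$ supplied by (iii) for $a$ and $a'$. By the minimality of $b$, it was close at $a$. The pieces $(j,a,a')$ and $(j',a',b)$ have total worth at least $-1+4-2\eta-0.08\ge2$. Append them and continue from $b$.

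If $p$ such pairs are used, the schedule has worth at least $2p-2$, which proves the first claim. On each of the $p$ intervals $[a,b)$, and on the final interval $[a,t]$, every leading node was close at $a$. By (i) and (ii), at time $t$ we have $|L_1|\le c_1\ell(p+1)$ for a suitable $c_1$. If the phase is completed because $|L_1|>c_1\ell^2$, then $p\ge\ell$ and the worth is at least $\ell$.

Suppose instead that the phase is completed by a node $j$ that entered $L_2$ at time $a$. By Lemma 4(a), $\omega_{t^*}(j)-\omega_a(j)\ge1.98/\ell$. Let $a'$ maximize $y_t(j)$ over $t\in[a,t^*]$. Whether or not the running maximum of $y(j)$ rises after $a$,

$$\log\big(y_{a'}(j)/y_{t^*}(j)\big)\ge\omega_{t^*}(j)-\omega_a(j).$$

The piece $(j,a',t^*)$ thus has worth at least $(1.98\ell-0.02)\,y_{t^*}(j)\ge\ell+2$. Preceding it by the schedule for $[0,a']$ proves the second claim.

For the last claim, suppose step 3 is reached at time $t$, and put $\theta_j=\min_{t'\le t}h_{t'}(j)+3$. A node with $\xi_j\ge\theta_j$ has reached $\hat h\le\xi_j-2.99$, so it is on $L_2$. Had it entered after time zero, its entry value would have been at least $\xi_j-0.03$, and the phase would have been completed. It therefore entered at time zero, which means $\xi_j\ge\log N$.

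By (F1), w.h.p. at most $2+\ell$ nodes have this property, so $Z(\theta)\le2+\ell$. Every member of $L_2$ has $\xi_j\ge\theta_j-6$. Applying (5) for each $t$ gives $|L_2|=O(\ell)$. ∎

### 3.5 Proof of Theorem 1

There are at most $1+\log_2T$ phases in which the DM acts, and each uses at most $m+M+1$ nodes. This gives $B=O(k\ell^7)$ on every run. The running time is polynomial by Step 1 in the proof of Lemma 3.

With probability at least $1-1/T$, the conclusions of Lemmas 3–5 hold in every phase. Call this event $\mathcal E$. On $\mathcal E$, Lemma 4(b) supplies the hypothesis of Lemma 3, and none of the checks in step 3 fails. A completed phase has a schedule of worth at least $\ell$, while any schedule has worth at most $2\eta T$. So the rate never falls below $1/T$, and the policy does not abort.

Consider one phase on $\mathcal E$. Let its schedule from Lemma 5 have worth $W$ and $S$ pieces, and prescribe node $j_t$ in period $t$. Since $\Lambda_0=\log N$,

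$$\eta\Big(\max_j\Theta_{t^*}(j)-\sum_tr_t(J_t)\Big)\le\log N-\sum_t\delta_t(J_t).$$

Lemma 4(c) gives $\sum_{t\in\mathcal X}\delta_t(J_t)\ge-1$ and $\sum_{t\notin\mathcal X}\delta_t(j_t)\ge W+0.01S$. The regret in the phase is therefore at most

$$\frac{\log N+1-W}{\eta}+\Big[\sum_{t\notin\mathcal X}\big(r_t(j_t)-r_t(J_t)\big)-\frac{0.01S}{\eta_0}\Big].\tag{6}$$

The overall regret is at most the sum of (6) over phases.

Condition on all coins other than those of Exp3.S, and on the outcomes of the exploration periods. This fixes $\mathcal E$, the phases, the slots, the schedules, and the periods assigned to Exp3.S. The outcomes in those periods remain independent with their original means, since no other part of the policy reads them. Exp3.S thus faces oblivious rewards. For small $c$ we have $0.01/\eta_0\ge c_0\sqrt{MT\log(MT)}$. By (F4), the sum of the brackets in (6) has nonpositive conditional expectation on $\mathcal E$.

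The first term of (6) is at most $-\ell/(2\eta)$ in a completed phase, and at most $\ell/(4\eta)$ in the last phase. If $p$ phases are completed, these terms sum to at most

$$\frac{\ell}{\eta_0}\Big(\frac{2^p}4-\frac{2^p-1}2\Big)\le\frac\ell{4\eta_0}.$$

Outside $\mathcal E$, regret is at most $2T$. Hence

$$R_T\le\frac{\ell}{4\eta_0}+2=O\big(\sqrt{kT}\,\ell^{11/2}\big).\qquad∎$$
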